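# Model Selection versus Model Averaging for Nested Partial Least Squares: Exact Risk Orders on Discrete and Continuous Weight Sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For nested linear models fixed in advance, oracle model averaging (MA) can at most halve the risk of oracle model selection (MS). In practice, the nested sequence is often built from the response. We compare MS and MA for one such sequence, partial least squares, under in-sample squared loss. We assume design eigenvalues that decay at most polynomially, a polynomially decaying signal with a source condition, a bias–variance balance in the interior of the spectrum, and errors with bounded covariance spectrum and fourth moments. We determine the exact order of the oracle risk when the weights are multiples of $1/N$, for every $N$ from $1$ (selection) to $\infty$ (the simplex). The lower bounds hold even for weights chosen with knowledge of the true mean. A single spectral index decides whether MA improves the order of the risk and how fine the weight grid must be. The improvement can be a power of the sample size. A feasible rule attains it, given an upper bound on the noise level, and no average of a bounded number of models does.

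*Some key words:* Conjugate gradients, model averaging, model selection, partial least squares, total positivity, weight set.

## 1 Introduction

Model selection (MS) keeps one of several fitted models, while model averaging (MA) combines them. Much of the theory shows that a procedure performs as well as the oracle in its own class. For MA, this has been done on a discrete weight set (Hansen, 2007), on the simplex (Wan et al., 2010), and on the hypercube (Ando and Li, 2014). Such results do not say which oracle is worth pursuing.

Peng and Yang (2022) compared the MS and MA oracles for orthonormal series. Xu and Zhang (2022) treated general nested designs with correlated errors and also compared the three weight sets. Under their assumptions, MA reduces the risk by at most one half, and all three weight sets give the same order as MS. G. Cui and Yang (2026) characterized when the reduction is a nonvanishing fraction, for any fixed ordering. B. Cui and Yang (2026) studied non-nested collections.

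The nested comparisons take the candidates as fixed. Xu and Zhang (2022) point out that nested candidates are usually prepared from the data, and ask how the preparation affects the gain from MA. We study this question for partial least squares (PLS), which builds each new regressor from the current residual and then refits by least squares (Helland, 1988).

The closest results on PLS are due to Hucker and Reiß (2024). They bound the prediction error of an oracle that interpolates between two consecutive fits, and obtain minimax rates when the eigenvalues decay like $j^{-a}$ with $a>1$. Hucker et al. (2025) bound the risk of this path by those of gradient flow and ridge regression, with a constant that depends on the spectrum. Blanchard and Krämer (2010) and Castelli et al. (2024) give other upper bounds, and Lu et al. (2026) study fitting in the same spaces with the aim of minimizing risk. A comparison of MS with MA also requires lower bounds, valid for a given signal and for all weight vectors at once. We are not aware of such bounds in the literature.

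Under Assumptions 1–4 below, our contributions are the following.

**(i)** With weights that are multiples of $1/N$, the oracle risk has the exact order
$$
\inf_{\tau>0}\Big\{B(\tau)+D_2(\tau)+\frac{D_1(\tau)}{N}\Big\}.
$$
Here $B$ is a squared bias, $D_1\ge D_2$ are two effective dimensions, and $N$ may depend on the sample size in any way. It follows that MA has a smaller risk order than MS exactly when $D_1/D_2$ diverges at the bias–variance balance. We also show that MA always removes a nonvanishing fraction of the MS risk.

**(ii)** The weight set can change the rate. A grid attains the order of the simplex exactly when $N$ is at least of order $D_1/D_2$. Averages of a bounded number of models have the order of MS, so the bound of Hucker and Reiß (2024) is sharp in order. The hypercube has the order of the simplex, while negative weights can gain a further power of $n$.

Section 2 states the questions. Section 3 compares MS with MA, Section 4 compares weight sets, and Section 5 gives two examples. Section 6 concludes, and the Appendix contains the proofs.

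## 2 Model Setting and Questions

Let
$$
y=\mu+\varepsilon,\qquad \mu=X\beta\ne0,\qquad E(\varepsilon)=0,\qquad \mathrm{Cov}(\varepsilon)=\Omega,
$$
where $X$ is a nonrandom $n\times p$ matrix and $p$ may exceed $n$. The matrix $H=XX^\top$ has positive eigenvalues $s_1\ge\dots\ge s_q$, with orthonormal eigenvectors $v_j$. Put $\theta_j=v_j^\top\mu$. All these quantities may depend on $n$.

The $m$th PLS model is
$$
\mathcal K_m=\mathrm{span}\{Hy,\dots,H^my\},\qquad m=0,\dots,q,
$$
and $\hat\mu_m$ is the orthogonal projection of $y$ on $\mathcal K_m$, with $\hat\mu_0=0$. The models are nested. Model $m+1$ adds the regressor $XX^\top(y-\hat\mu_m)$, which weights each predictor by its inner product with the residual. Rescaling $H$ does not change the models.

For $w=(w_0,\dots,w_q)$, let $\hat\mu(w)=\sum_mw_m\hat\mu_m$ and $L_n(w)=\|\hat\mu(w)-\mu\|^2$. For a weight set $\mathcal S$, define
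$$
L_n^*(\mathcal S)=\inf_{w\in\mathcal S}L_n(w),\qquad R_n^*(\mathcal S)=E\{L_n^*(\mathcal S)\}.
$$
Let $\mathcal W_n$ be the unit simplex and $\mathcal Q_n=[0,1]^{q+1}$. Let $\mathcal W_n(N)$ consist of the vectors in $\mathcal W_n$ whose entries are multiples of $1/N$, and put $\mathcal W_n(\infty)=\mathcal W_n$. MS corresponds to $\mathcal W_n(1)$.

**Remark 1.** Because the candidates are random, we minimize the loss before taking expectations. A lower bound on $L_n^*(\mathcal S)$ then applies to every rule with values in $\mathcal S$, including cross-validation and information criteria. Our upper bound for the simplex is also attained by a rule that does not know $\mu$ (Corollary 1).

We adapt the four questions of Xu and Zhang (2022).

- **Q1.** When is $R_n^*(\mathcal W_n)$ of smaller order than $R_n^*\{\mathcal W_n(1)\}$?
- **Q2.** Can the gain $\Delta_n=R_n^*\{\mathcal W_n(1)\}-R_n^*(\mathcal W_n)$ be negligible?
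- **Q3.** Does enlarging the simplex improve the order?
- **Q4.** How fine must a weight grid be, and can a bounded number of models suffice?

Limits are taken as $n\to\infty$, and $a_n\asymp b_n$ means that $a_n/b_n$ is eventually bounded away from zero and infinity. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $N$.

## 3 Comparisons of MS and MA Procedures

### 3.1 Two Effective Dimensions

For $\tau>0$, define
$$
B(\tau)=\sum_{j:\,\tau s_j\le1}\theta_j^2,\qquad D_l(\tau)=\sum_{j=1}^q\min(\tau s_j,1)^l,\quad l=1,2.
$$
Thus $B(\tau)$ is the signal carried by eigenvalues up to $1/\tau$. For the gradient flow smoother $G_\tau=I-\exp(-\tau H)$, we have $D_l(\tau)\asymp\mathrm{tr}(G_\tau^l)$. The dimension $D_1$ greatly exceeds $D_2$ when many small eigenvalues have a large sum.

For $N\in\{1,2,\dots,\infty\}$, put
$$
V_N=D_2+D_1/N,\qquad \psi_n(N)=\inf_{\tau>0}\{B(\tau)+V_N(\tau)\},\qquad \tau_N=\sup\{\tau:B(\tau)\ge V_N(\tau)\}.
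$$
Then $\tau_1\le\tau_N\le\tau_\infty$. The index that governs the comparisons is
$$
N_n^*=D_1(\tau_\infty)/D_2(\tau_\infty)\ge1.
$$

The constants in the following assumptions do not depend on $n$.

**Assumption 1.** $\varepsilon=\Omega^{1/2}\xi$, where the $\xi_i$ are independent with mean zero, variance one and uniformly bounded fourth moments. The eigenvalues of $\Omega$ lie in $[c_1,c_2]\subset(0,\infty)$.

**Assumption 2.** For some $\delta\in(0,1)$, $s_{\min(2j,q)}\ge\delta s_j$ for all $j\le q$.

**Assumption 3.** There are constants $A\ge1$ and $\kappa'\ge\kappa>1$ such that
$$
A^{-1}u^{-\kappa'}\le B(u\tau)/B(\tau)\le Au^{-\kappa}\quad\text{whenever } 1/s_1\le\tau\le u\tau\le\delta/s_q.
$$

**Assumption 4.** $s_1\tau_1\to\infty$ and $s_q\tau_\infty\to0$.

Assumption 1 allows heteroscedasticity and autocorrelation. Assumption 2 excludes sudden drops in the spectrum. Assumption 3 is the analogue of the slow-decay condition of Xu and Zhang (2022), imposed on tail sums only. The requirement $\kappa>1$ is a source condition, which in Example 5.1 amounts to square-summable coefficients. Assumption 4 keeps the bias–variance balance away from both ends of the spectrum.

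### 3.2 A Comparison of the Oracles

Let $\mathcal C_n(N)$ be the set of vectors whose entries are either zero or at least $1/N$, with no constraint on their sum. Thus $\mathcal C_n(\infty)$ is the nonnegative orthant.

**Theorem 1 (Order of the oracle risk).** *Suppose that Assumptions 1–4 hold, and let $N=N_n$ be any sequence in $\{1,2,\dots,\infty\}$. Then*
$$
P\big[L_n^*\{\mathcal C_n(N)\}\ge c\,\psi_n(N)\big]\to1,
$$
*and $R_n^*\{\mathcal W_n(N)\}\le C\psi_n(N)$ for large $n$. Hence $R_n^*(\mathcal S_n)\asymp\psi_n(N)$ whenever $\mathcal W_n(N)\subset\mathcal S_n\subset\mathcal C_n(N)$.*

The variance cost is therefore $D_1$ for selection and $D_2$ for averaging. The proof explains the difference. A PLS model that is too small cannot follow the signal at small eigenvalues. A model large enough to follow it overshoots, by an amount governed by $D_1$. Averaging can give the large models very small weights, which selection and coarse grids cannot do.

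**Theorem 2 (Answer to Question Q1).** *Under Assumptions 1–4,*
$$
R_n^*(\mathcal W_n)\big/R_n^*\{\mathcal W_n(1)\}\to0\quad\text{if and only if}\quad N_n^*\to\infty.
$$

Averaging helps even when the two orders agree.

**Theorem 3 (Answer to Question Q2).** *Under Assumptions 1–4, $\Delta_n\asymp R_n^*\{\mathcal W_n(1)\}$.*

### 3.3 A Comparison of Feasible Procedures

The upper bounds use the following algebraic fact.

**Lemma 1.** *For every $X$, $y$ and $\tau>0$, there is a vector $w(\tau)\in\mathcal W_n$, computable from $(X,y,\tau)$, with $\hat\mu\{w(\tau)\}=G_\tau y$.*

We choose $\tau$ by the method of Lepskii (1991). Suppose that a constant $\bar c\ge c_2$ is known. For integers $l\ge0$ with $2^l<q$, define $t_l$ by $\mathrm{tr}(G_{t_l}^2)=2^l$. Set
$$
\hat l=\min\big\{l:\|G_{t_k}y-G_{t_l}y\|^2\le36\,\bar c\,2^k\text{ for all }k>l\big\},\qquad \hat w_n=w(t_{\hat l}).
$$

**Corollary 1.** *Under Assumptions 1–4, $P\{L_n(\hat w_n)\le C\psi_n(\infty)\}\to1$. If also $N_n^*\to\infty$, then for every selection rule $\hat m_n$,*
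$$
L_n(\hat w_n)\big/\|\hat\mu_{\hat m_n}-\mu\|^2\to0\quad\text{in probability}.
$$

## 4 Comparisons of MAs with Different Weight Sets

### 4.1 Weight Sets Larger than the Simplex

**Theorem 4 (Answer to Question Q3).** *Suppose that Assumptions 1–4 hold.*

*(i) $R_n^*(\mathcal Q_n)\asymp R_n^*\{\mathcal C_n(\infty)\}\asymp R_n^*(\mathcal W_n)$.*

*(ii) For every $\tau>0$, there are real weights, summing to one and computable from $(X,y,\tau)$, with expected loss at most $B(\tau)+c_2\#\{j:\tau s_j>1\}$.*

Dropping the sum constraint therefore leaves the order unchanged. Dropping the sign constraint can improve it by a power of $n$, as Example 5.1 shows for $a<1/2$.

### 4.2 Discrete and Sparse Weight Sets

Let $\mathcal W_n^{[J]}$ consist of the vectors in $\mathcal W_n$ with at most $J$ nonzero entries.

**Theorem 5 (Answer to Question Q4).** *Suppose that Assumptions 1–4 hold.*

*(i) $R_n^*\{\mathcal W_n(N_n)\}\asymp R_n^*(\mathcal W_n)$ if and only if $N_n^*/N_n$ is bounded. The ratio of the first risk to the second tends to infinity if and only if $N_n^*/N_n\to\infty$.*

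*(ii) For each fixed $J\ge1$, $R_n^*(\mathcal W_n^{[J]})\asymp\psi_n(1)$, with constants depending on $J$.*

With $J=2$, the lower bound in (ii) covers every stopping rule on the interpolated path of Hucker and Reiß (2024). Under our assumptions, their Lemma 5.6 gives an oracle risk of $O\{\psi_n(1)\}$ on that path. Part (ii) shows that this order cannot be improved.

## 5 Two Examples

**Example 5.1 (Polynomial spectrum).** Take $n$ orthogonal predictors with squared norms $nj^{-a}$, where $a>0$, and coefficients $\beta_j=j^{-\alpha}$, where $\alpha>1/2$. After rescaling $H$, we have $s_j=j^{-a}$ and $\theta_j^2=nj^{-r-1}$ with $r=a+2\alpha-1$. For $1\le\tau\le(n/2)^a$,
$$
B(\tau)\asymp n\tau^{-r/a},\qquad
D_l(\tau)\asymp\begin{cases}\tau^{1/a},&la>1,\\ \tau^ln^{1-la},&la<1.\end{cases}
$$
Assumptions 2 and 3 hold with $\delta=2^{-a}$ and $\kappa=\kappa'=r/a>1$. For $a\notin\{1/2,1\}$, balancing these expressions verifies Assumption 4. Under Assumption 1 we obtain the following orders.

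| | MS risk$/n$ | Simplex MA risk$/n$ | $N_n^*$ |
|---|---|---|---|
| $a>1$ | $n^{-r/(r+1)}$ | $n^{-r/(r+1)}$ | $1$ |
| $1/2<a<1$ | $n^{-ar/(r+a)}$ | $n^{-r/(r+1)}$ | $n^{(1-a)r/(r+1)}$ |
| $0<a<1/2$ | $n^{-ar/(r+a)}$ | $n^{-2ar/(r+2a)}$ | $n^{ar/(r+2a)}$ |

For Gaussian white noise, $n^{-r/(r+1)}$ is the minimax rate over $\{|\beta_j|\le j^{-\alpha}\}$ (Donoho et al., 1990). In the second row, MA attains this rate and every selection rule misses it by a power of $n$. In the third row, every nonnegative average misses it too, while the weights of Theorem 4(ii) attain it with $\tau=n^{a/(r+1)}$.

**Example 5.2 (Summable spectrum with a floor).** Let $q=n$, $s_j=j^{-a}+b_n$ and $\theta_j^2=nj^{-r-1}$, where $r>a>1$ and $0<b_n\to0$. The floor represents many weak predictors that together add $b_nI$ to $H$. Take $\delta=2^{-a-1}$ and $\kappa=\kappa'=r/a$. On the range in Assumption 3,
$$
B(\tau)\asymp n\tau^{-\kappa},\qquad D_l(\tau)\asymp\tau^{1/a}+n(\tau b_n)^l.
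$$
Assumptions 2–4 hold, and
$$
\psi_n(N)/n\asymp n^{-r/(r+1)}+b_n^{2\kappa/(\kappa+2)}+(b_n/N)^{\kappa/(\kappa+1)}.
$$
For $a=2$, $r=4$ and $b_n=n^{-4/5}$, the rate is $n^{-8/15}$ for MS and $n^{-4/5}$ for MA. A grid attains the latter rate exactly when $N$ is at least of order $n^{2/5}$.

## 6 Conclusion

Nestedness alone does not limit the gain from averaging to a constant factor. For PLS under Assumptions 1–4, the ratio of two effective dimensions determines both when the gain is unbounded and how fine the weights must be.

Our results concern orders of in-sample risk. They do not identify leading constants or cover rapidly decaying signals. The proofs use the polynomial structure of PLS, so forward selection among the original predictors would need a different argument.

## Appendix

### A.1 Pathwise Properties and Proof of Lemma 1

If $Hy=0$, all fits and $G_\tau y$ vanish, and Lemma 1 is trivial. Assume $Hy\ne0$. Let $F$ be the measure that puts mass $s_j(v_j^\top y)^2$ at each $s_j$, and let $d$ be its number of atoms. Then $\dim\mathcal K_m=\min(m,d)$, and $\mathcal K_d$ is invariant under $H$.

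For $m\le d$, write $y-\hat\mu_m=\pi_m(H)y$, where $\pi_m$ is a polynomial of degree at most $m$ with $\pi_m(0)=1$. The normal equations say that $\pi_m$ is orthogonal in $L^2(F)$ to all polynomials of degree below $m$. By the standard theorem on zeros of orthogonal polynomials,
$$
\pi_m(t)=\prod_{i=1}^m(1-t/\zeta_i),\qquad0<\zeta_1<\dots<\zeta_m,
$$
where the zeros depend on $m$. Define
$$
\rho_m=\sum_{i\ge1}\zeta_i^{-1},\qquad\sigma_m=\sum_{i\ge2}\zeta_i^{-1}.
$$
Empty sums are zero, and for $m>d$ we use the values at $d$. For $x>0$ and $f\in\mathbb R^n$, put
$$
\phi_x=xHe^{-xH}y,\qquad U_l(x)=y^\top(xH)^le^{-xH}y,\qquad\Lambda_f(x)=\frac{x\langle f,\phi_x\rangle}{U_2(x)}.
$$
Note that $\Lambda_f$ is linear in $f$ and that $\|\phi_x\|^2\le U_2(x)$.

**Lemma A.1.** *For every $m$ and $x>0$:*

*(a) $\Lambda_{\hat\mu_m}$ is nonnegative and nondecreasing.*

*(b) $\langle\hat\mu_m,\phi_x\rangle\le U_1(x)$. If $\sigma_m\ge144x$, then $\langle\hat\mu_m,\phi_x\rangle\ge U_1(x)/2$.*

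*(c) If $\sigma_m\le x/2$, then*
$$
|\Lambda_{\hat\mu_m}(x)-\rho_m|\le\rho_m\,\frac{8\sigma_m}{x}\,\frac{U_2(x/2)}{U_2(x)}.
$$

Part (a) and Lemma 1 rest on the total positivity of birth-and-death semigroups (Karlin and McGregor, 1959), and we include the short argument needed. Druskin (2008) and Frommer (2009) used related sign patterns to study Lanczos approximations. The case $m=0$ is trivial, so we take $1\le m\le d$.

**Proof of (a) and of Lemma 1.** Choose orthonormal vectors $u_1,\dots,u_d$ such that the first $m$ span $\mathcal K_m$ and $u_1=Hy/\|Hy\|$. In this basis, $H$ restricted to $\mathcal K_d$ is a positive definite tridiagonal matrix $T$ with nonzero off-diagonal entries. Choose the signs of $u_2,\dots,u_d$ to make these entries negative.

For large $k$, the matrix $I-xT/k$ has nonnegative entries and nonnegative $2\times2$ minors. Indeed, the subtracted product in such a minor can be nonzero only for a principal minor on adjacent indices, and those minors tend to one. By the Cauchy–Binet formula, both properties pass to $Z=e^{-xT}=\lim_k(I-xT/k)^k$.

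Let $h(x)\ge0$ be the first column of $e^{-xT}$. For $x'>x$ we have $h(x')=Zh(x'-x)$. Hence, for $i<j$,
$$
h_i(x)h_j(x')-h_j(x)h_i(x')=\sum_kh_k(x'-x)(Z_{i1}Z_{jk}-Z_{j1}Z_{ik})\ge0.\tag{A.1}
$$

Let $z_j=u_j^\top y$. Since $Tz=(\|Hy\|,0,\dots,0)^\top$, we have $z_j=\|Hy\|\int_0^\infty h_j$. This is positive because the $(j-1)$th derivative of $h_j$ at zero is nonzero. Also $\hat\mu_m=\sum_{j\le m}z_ju_j$ and $\phi_x=x\|Hy\|\sum_jh_j(x)u_j$. Therefore
$$
\Lambda_{\hat\mu_m}(x)=\|Hy\|^{-1}\sum_{j\le m}z_j\,h_j(x)/h_1(x),
$$
and (A.1) with $i=1$ proves (a).

Next,
$$
G_\tau y=\int_0^\tau\phi_x\,\frac{dx}{x}=\sum_{j}\gamma_jz_ju_j,\qquad\gamma_j=\int_0^\tau h_j\Big/\int_0^\infty h_j\in[0,1].
$$
Integrating (A.1) over $x\le\tau<x'$ gives $\gamma_i(1-\gamma_j)\ge\gamma_j(1-\gamma_i)$, that is, $\gamma_i\ge\gamma_j$. Set $\gamma_0=1$ and $\gamma_j=0$ for $j>d$. The weights $w_m(\tau)=\gamma_m-\gamma_{m+1}$ prove Lemma 1. ∎

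**Proof of (b).** Put
$$
\Phi_m(x)=x^{-1}\langle y-\hat\mu_m,\phi_x\rangle=\int\pi_m(t)e^{-xt}\,dF(t).
$$
The function $\Phi_0(x)=U_1(x)/x$ is decreasing, and $\Phi_m\le\Phi_0$ by (a).

For $\lambda>0$, the function $\{\pi_m(-\lambda)-\pi_m(t)\}/(t+\lambda)$ is a polynomial in $t$ of degree $m-1$. Orthogonality gives
$$
\int\frac{\pi_m(t)}{t+\lambda}\,dF(t)=\prod_{i=1}^m\frac{\zeta_i}{\zeta_i+\lambda}\int\frac{\pi_m(t)^2}{t+\lambda}\,dF(t).
$$
Inverting the Laplace transforms shows that $\Phi_m$ is the convolution of a nonnegative function with the density of a sum of independent exponential variables with rates $\zeta_i$. Thus $\Phi_m\ge0$, which is the first claim.

Now let $\ell=144x\le\sigma_m$, so that $m\ge2$. Put $b=(\sigma_m+1/\zeta_2)/\ell\ge1$, and define new rates
$$
\tilde\zeta_1=b\zeta_2,\qquad\tilde\zeta_i=b\zeta_i\quad(i\ge2).
$$
Let $S$ be a sum of independent exponential variables with these rates, and let $\chi$ be its density. Then $E(S)=\ell$. For $\tilde\zeta\ge\zeta$,
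$$
\frac{\zeta}{\zeta+\lambda}=\frac{\tilde\zeta}{\tilde\zeta+\lambda}\Big\{\frac{\zeta}{\tilde\zeta}+\Big(1-\frac{\zeta}{\tilde\zeta}\Big)\frac{\zeta}{\zeta+\lambda}\Big\},
$$
and the expression in braces is the Laplace transform of a probability measure. Hence $\Phi_m=\chi*M$ for some function $M\ge0$ on $[0,\infty)$.

Take $\lambda=\tilde\zeta_1=\tilde\zeta_2$, the smallest rate. Let $\chi^*$ be the density obtained by adding $\lambda$ to every rate. It has a gamma density with shape two and rate $2\lambda$ as a convolution factor, so $\chi^*(u)\le4\lambda^2u$. Since $1+v\ge2^v$ on $[0,1]$, we have for $u\le\ell/6$
$$
\chi(u)=e^{\lambda u}\prod_i(1+\lambda/\tilde\zeta_i)^{-1}\chi^*(u)\le4\lambda^2u\,e^{\lambda u}2^{-\lambda\ell}\le4\lambda^2u\,e^{-\lambda\ell/2}\le9u/\ell^2.
$$
This bound and Markov's inequality give $P(x\le S\le2\ell)\ge1/4$. With $I_x=\int_0^xM$, it follows that
$$
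\Phi_m(x)\le9xI_x/\ell^2,\qquad I_x/4\le\int_x^{x+2\ell}\Phi_m\le2\ell\,\Phi_0(x).
$$
Therefore $\Phi_m(x)\le72(x/\ell)\Phi_0(x)=\Phi_0(x)/2$, which is the second claim. ∎

**Proof of (c).** Separating the terms that contain $\zeta_1$ shows that, for $k\ge2$, the coefficient of $t^k$ in $\pi_m$ has absolute value at most
$$
\zeta_1^{-1}\frac{\sigma_m^{k-1}}{(k-1)!}+\frac{\sigma_m^k}{k!}\le\rho_m\frac{\sigma_m^{k-1}}{(k-1)!}.
$$
Thus $|1-\pi_m(t)-\rho_mt|\le\rho_mt(e^{\sigma_mt}-1)$ for $t\ge0$. Let $Y(x)=\int te^{-xt}dF(t)=U_2(x)/x^2$. Integrating the inequality against $e^{-xt}dF(t)$ and using the convexity of $Y$, we get
$$
Y(x)\,|\Lambda_{\hat\mu_m}(x)-\rho_m|\le\rho_m\{Y(x-\sigma_m)-Y(x)\}\le\rho_m\frac{2\sigma_m}{x}Y(x/2).
$$
Dividing by $Y(x)$ proves (c). ∎

### A.2 Sizes of the Test Quantities

From here on, Assumptions 1–4 hold and $n$ is large. Write $\bar\psi=V_N(\tau_N)$.

The function $B$ is nonincreasing and left-continuous, and $V_N$ is nondecreasing and continuous. So $B(\tau_N)\ge\bar\psi$, while $B(\tau)<V_N(\tau)$ for $\tau>\tau_N$. Letting $\tau\downarrow\tau_N$ and using Assumption 3 gives
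$$
\bar\psi\le\psi_n(N)\le2\bar\psi,\qquad\bar\psi\le B(\tau_N)\le A\bar\psi.\tag{A.2}
$$
By Assumption 4, every fixed multiple of $\tau_N$ eventually lies in the range of Assumption 3. For fixed $u\ge1$, therefore,
$$
A^{-1}u^{-\kappa'}\bar\psi\le B(u\tau_N)\le A^2u^{-\kappa}\bar\psi.\tag{A.3}
$$

Assumption 2 gives $s_{\min(2^i,q)}\ge\delta^is_1$. With Assumption 4, this implies $2^i<q$ and $\tau_1s_{2^i}>1$ eventually, for each fixed $i$. Hence $\bar\psi\ge D_2(\tau_1)\to\infty$.

Let $x\le\delta/s_q$ and $j_0=\#\{j:xs_j>1\}$. If $j_0\ge1$, Assumption 2 gives $2j_0<q$ and $\delta<xs_j\le1$ for $j_0<j\le2j_0$. Consequently, with $C_\delta=1+\delta^{-2}$,
$$
D_l(x)\le C_\delta\sum_{xs_j\le1}(xs_j)^l.\tag{A.4}
$$
The last sum equals $xD_l'(x)/l$ almost everywhere. Integration yields
$$
D_l(x/u)\le u^{-l/C_\delta}D_l(x),\qquad u\ge1,\quad x\le\delta/s_q.\tag{A.5}
$$

**Lemma A.2.** *There is a constant $C_0\ge1$ with the following property. For each fixed $u>0$ and $x=u\tau_N$, we have $\mu^\top e^{-xH}\mu\le C_0B(x)$ for large $n$. Moreover, with probability tending to one,*
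$$
\frac{U_1(x)}{B(x)+D_1(x)},\qquad\frac{U_2(x)}{B(x)+D_2(x)},\qquad\frac{\langle\mu,\phi_x\rangle}{B(x)}
$$
*all lie in $[1/C_0,C_0]$. The constant $C_0$ does not depend on $u$.*

**Proof.** Let $k_l(v)=v^le^{-v}$ for $l=0,1,2$, so that $0\le k_l\le1$. Since $B$ is constant on $(0,1/s_1]$, Assumption 3 gives $B(2^{-i}x)\le A2^{i\kappa'}B(x)$ for all $i\ge0$. Grouping the indices with $2^{i-1}<xs_j\le2^i$, we obtain
$$
\sum_j\theta_j^2k_l(xs_j)\le B(x)\Big\{1+A\sum_{i\ge1}2^{i(\kappa'+2)}\exp(-2^{i-1})\Big\}.
$$
Conversely, let $K_0=(2A)^{1/\kappa}$. The indices with $1/K_0<xs_j\le1$ carry signal $B(x)-B(K_0x)\ge B(x)/2$. Hence $\sum_j\theta_j^2k_l(xs_j)\asymp B(x)$. For $l=1,2$, the bound $k_l(v)\le\min(v,1)^l$ and (A.4) give $\sum_jk_l(xs_j)\asymp D_l(x)$. None of these constants depends on $u$.

For $l=1,2$, Assumption 1 shows that $\varepsilon^\top k_l(xH)\varepsilon$ has mean of order $D_l(x)$ and variance at most $C\,\mathrm{tr}\{k_l(xH)^2\}\le CD_l(x)$. The term $\mu^\top k_l(xH)\varepsilon$ has mean zero and variance at most $CB(x)$. Since $B(x)\to\infty$, expanding $y=\mu+\varepsilon$ and applying Chebyshev's inequality proves the lemma. ∎

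Below we work on the event that Lemma A.2 holds at finitely many test points $x$ and at their halves. This event does not depend on the weights. On it, $U_2(x/2)/U_2(x)\le2^{\kappa'}AC_0^2$. Put $K_1=16\cdot2^{\kappa'}AC_0^2$ and $K_2=49C_0^4$. Lemma A.1(c) then gives, at each test point,
$$
\rho_m/2\le\Lambda_{\hat\mu_m}(x)\le3\rho_m/2\qquad\text{if }\sigma_m\le x/K_1.\tag{A.6}
$$

### A.3 Proof of Theorem 1

**Upper bound.** We use Maurey's sampling argument (Pisier, 1981). Let $g=G_\tau y$. Draw $N$ indices independently from $w(\tau)$ and average the corresponding fits. Since $\|\hat\mu_m\|^2=\langle\hat\mu_m,y\rangle$, each draw has mean $g$ and total variance $\langle g,y-g\rangle$, conditionally on $y$. Thus
$$
L_n^*\{\mathcal W_n(N)\}\le\|g-\mu\|^2+\langle g,y-g\rangle/N.
$$
This also holds for $N=\infty$, by Lemma 1. The expectation of the right side is at most $\mu^\top e^{-\tau H}\mu+c_2V_N(\tau)$. At $\tau=\tau_N$, this is at most $C\psi_n(N)$ by Lemma A.2 and (A.2).

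For the lower bound, let $w\ge0$, $f=\hat\mu(w)$ and $L=L_n(w)$. We will use
$$
|\langle f-\mu,\phi_x\rangle|\le\{LU_2(x)\}^{1/2}.\tag{A.7}
$$

**Step 1: all nonnegative weights.** Take $N=\infty$ and the test points $\tau=\tau_\infty$ and $K\tau$. Here $K>1$ satisfies $C_0^2A^2K^{1-\kappa}\le1/(4C_0^2)$, which is possible because $\kappa>1$. Lemma A.1(a) gives
$$
\frac{\langle f,\phi_\tau\rangle}{U_2(\tau)}\le K\,\frac{\langle f,\phi_{K\tau}\rangle}{U_2(K\tau)}.
$$
We have $\bar\psi=D_2(\tau)\le B(\tau)$, and $U_2\ge\bar\psi/C_0$ at both points. By Lemma A.2, (A.3) and (A.7),
$$
\frac1{2C_0^2}-\Big(\frac{C_0L}{\bar\psi}\Big)^{1/2}\le C_0^2A^2K^{1-\kappa}+K\Big(\frac{C_0L}{\bar\psi}\Big)^{1/2}.
$$
Hence $L\ge c\,\psi_n(\infty)$ for all $w\ge0$ simultaneously.

**Step 2: a reduction for general $N$.** Fix finitely many test points that are constant multiples of $\tau_N$ and lie in $[\tau_N,u_0\tau_N]$. Put $\eta=1/(2Au_0^{\kappa'+2})$.

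If $D_2(\tau_N)\ge\eta\bar\psi$, then $\psi_n(\infty)\ge D_2(\tau_\infty)\ge\eta\bar\psi$, and Step 1 already gives $L\ge c\eta\bar\psi$.

Otherwise $D_1(\tau_N)/N\ge\bar\psi/2$. Also, by (A.3), $D_2(x)\le u_0^2\eta\bar\psi\le B(x)$ at every test point. Suppose that
$$
L\le\bar\psi/(8AC_0^3u_0^{\kappa'}).\tag{A.8}
$$
Then Lemma A.2 and (A.7) give, at every test point,
$$
\frac{B(x)}{2C_0}\le\langle f,\phi_x\rangle\le2C_0B(x),\qquad\frac{B(x)}{C_0}\le U_2(x)\le2C_0B(x).\tag{A.9}
$$
It remains to choose the test points so that (A.9) is impossible.

**Step 3: weights in $\mathcal C_n(N)$.** Choose $K>1$ with $2C_0A^2K^{-\kappa}<1/(4C_0)$. Use the test points
$$
t=K\tau_N,\qquad x=144K_1t,\qquad x'=K_2x.
$$
Suppose that some model with positive weight has $\sigma_m\ge144t$. Its weight is at least $1/N$, so Lemma A.1(a) and (b) give
$$
\langle f,\phi_t\rangle\ge\frac{U_1(t)}{2N}\ge\frac{D_1(\tau_N)}{2C_0N}\ge\frac{\bar\psi}{4C_0}.
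$$
But (A.9) and (A.3) give $\langle f,\phi_t\rangle\le2C_0A^2K^{-\kappa}\bar\psi$, a contradiction.

Therefore every model with positive weight has $\sigma_m<x/K_1$, and (A.6) implies $\Lambda_f(x')\le3\Lambda_f(x)$. On the other hand, (A.9) gives $\Lambda_f(x')\ge x'/(4C_0^2)$ and $\Lambda_f(x)\le2C_0^2x$. Together these force $K_2\le24C_0^4$, which is false.

So (A.8) fails for every $w\in\mathcal C_n(N)$. With (A.2), this proves the lower bound in probability, and hence in expectation. ∎

### A.4 Proofs of Theorems 2 and 5

**Theorem 5(i) and Theorem 2.** By (A.2), $\psi_n(\infty)\asymp D_2(\tau_\infty)$. Evaluating $B+V_N$ at $\tau_\infty$ gives
$$
\psi_n(\infty)\le\psi_n(N)\le(A+1+N_n^*/N)\,D_2(\tau_\infty).
$$
For each fixed $K>1$, monotonicity, Assumption 3 and $D_1(\tau/K)\ge D_1(\tau)/K$ give
$$
\psi_n(N)\ge\min\Big\{B(\tau_\infty/K),\frac{D_1(\tau_\infty/K)}{N}\Big\}\ge D_2(\tau_\infty)\min\Big\{\frac{K^\kappa}{A},\frac{N_n^*}{KN}\Big\}.
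$$
So, along any subsequence, $\psi_n(N)/\psi_n(\infty)$ is bounded if $N_n^*/N$ is bounded, and diverges if $N_n^*/N$ diverges. Theorem 1 now gives Theorem 5(i). Theorem 2 is the case $N=1$.

**Theorem 5(ii).** The upper bound follows from $\mathcal W_n(1)\subset\mathcal W_n^{[J]}$. For the lower bound, apply Step 2 with $N=1$. Choose $K_3>1$ with $12C_0^3AK_3^{-\kappa}\le1/(4C_0)$. Starting from $a_0=\tau_1$, define
$$
x_i=K_1a_i,\qquad x_i'=K_2x_i,\qquad t_i=K_3x_i',\qquad a_{i+1}=144t_i,\qquad i=0,\dots,J.
$$
Use all the $x_i$, $x_i'$ and $t_i$ as test points, and suppose that (A.9) holds for some $w\in\mathcal W_n^{[J]}$.

One of the $J+1$ intervals $[a_i,a_{i+1})$ contains no $\sigma_m$ with $w_m>0$. Fix that $i$. Write $f=f^-+f^+$, where $f^-$ collects the terms with $\sigma_m<a_i$, and let $W$ be the total weight in $f^+$. By Lemma A.1 and (A.9),
$$
WU_1(t_i)/2\le\langle f,\phi_{t_i}\rangle\le2C_0B(t_i).
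$$
Since $x_i'>\tau_1$, we have $B(x_i')\le2D_1(x_i')$, and so $U_1(x_i')\le3C_0D_1(t_i)\le3C_0^2U_1(t_i)$. Therefore
$$
\langle f^+,\phi_{x_i'}\rangle\le WU_1(x_i')\le12C_0^3B(t_i)\le B(x_i')/(4C_0).
$$
Now (A.9) gives $\Lambda_{f^-}(x_i')\ge x_i'/(8C_0^2)$. But (A.6) and (A.9) give
$$
\Lambda_{f^-}(x_i')\le3\Lambda_{f^-}(x_i)\le3\Lambda_f(x_i)\le6C_0^2x_i.
$$
This forces $K_2\le48C_0^4$, a contradiction. ∎

### A.5 Proof of Theorem 3

Write $\psi=\psi_n(1)$. Let $f$ be a single fit with the smallest loss, and let $L=\|f-\mu\|^2$. By Theorem 1, $P(L\ge c_0\psi)\to1$ for some $c_0>0$.

For $K>1$, put $g=G_{\tau_1/K}\,y$, $g'=G_{K\tau_1}y$ and $\bar g=(g+g')/2$. By Lemma 1, these are convex combinations of the fits. Nestedness gives
$$
\langle y-f,f-g\rangle\le0,\qquad\langle f,f-g'\rangle\ge0.
$$
Equivalently,
$$
\langle\varepsilon,f-g\rangle\le\langle f-\mu,f-g\rangle,\qquad-\langle\mu,f-g'\rangle\le\langle f-\mu,f-g'\rangle.
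$$
Since $L=\langle\varepsilon-\mu,f\rangle+\|\mu\|^2$, adding these inequalities yields
$$
L\le2\langle f-\mu,f-\bar g\rangle+Z_K,
$$
where
$$
Z_K=\varepsilon^\top G_{\tau_1/K}\,\varepsilon+\mu^\top e^{-K\tau_1H}\mu+\mu^\top(G_{\tau_1/K}-G_{K\tau_1})\varepsilon.
$$
By Assumption 1 and Lemma A.2,
$$
E|Z_K|\le c_2D_1(\tau_1/K)+C_0B(K\tau_1)+\{c_2C_0B(\tau_1/K)\}^{1/2}.
$$
For fixed $K$, the last term is $o(\psi)$. By (A.3) and (A.5), we can fix $K$ so that $E|Z_K|\le c_0\psi/16$ for large $n$.

Each of $f$, $g$ and $g'$ has expected loss $O(\psi)$. By Markov's inequality, there is a constant $C_1\ge c_0$ such that, with probability at least $1/2$,
$$
\langle f-\mu,f-\bar g\rangle\ge c_0\psi/4,\qquad\|f-\bar g\|^2\le C_1\psi.
$$
On this event, the average $f+t(\bar g-f)$ with $t=c_0/(4C_1)$ has loss at most $L-c_0^2\psi/(16C_1)$. Since $L_n^*(\mathcal W_n)\le L$ always, $\Delta_n\ge c\psi$. Theorem 1 gives the reverse bound. ∎

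### A.6 Proofs of Theorem 4 and Corollary 1

**Theorem 4.** Part (i) follows from Theorem 1 and $\mathcal W_n\subset\mathcal Q_n\subset\mathcal C_n(\infty)$.

For (ii), consider the principal component fit $\sum_{\tau s_j>1}v_jv_j^\top y$. By polynomial interpolation at zero and at the atoms of $F$, it lies in $\mathcal K_d$. Because every $z_j$ is positive, $\hat\mu_1,\dots,\hat\mu_d$ span $\mathcal K_d$. Since $\hat\mu_0=0$, we can choose $w_0$ to make the weights sum to one. The stated bound follows from the bias–variance decomposition of this fit. ∎

**Corollary 1.** By Lemma A.2 and (A.2), there is a constant $C_2$ such that $\mathrm{tr}(G_{\tau_\infty}^2)$ and $\|e^{-\tau_\infty H}\mu\|^2/\bar c$ are both at most $C_2\psi_n(\infty)$. Let $l_0$ be the smallest integer with $2^{l_0}\ge C_2\psi_n(\infty)$. By (A.5) and Assumption 4, $\psi_n(\infty)=o(q)$, so $l_0$ belongs to the grid.

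For $l\ge l_0$, we have $t_l\ge\tau_\infty$, and the squared bias of $G_{t_l}y$ is at most $\bar c\,2^l$. The variable $\|G_{t_l}\varepsilon\|^2$ has mean at most $\bar c\,2^l$ and variance at most $C2^l$. By Chebyshev's inequality and a union bound,
$$
\|G_{t_l}y-\mu\|\le3(\bar c\,2^l)^{1/2}\quad\text{for all }l\ge l_0
$$
with probability at least $1-C2^{-l_0}$, which tends to one.

On this event $\hat l\le l_0$, so $L_n(\hat w_n)\le81\,\bar c\,2^{l_0}\le C\psi_n(\infty)$. The second claim follows from Theorem 1 with $N=1$, because $\psi_n(\infty)/\psi_n(1)\to0$ by Section A.4. ∎
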